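# Exceptional weights of the weighted norm minimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted norm minimization uses a prior support $T$ by solving
$$\min\ w\|x_T\|_p+\|x_{T^c}\|_p\quad\text{subject to }y=Ax,\qquad p=0,1,\quad w\in[0,1].$$
Suppose the solution is unique at $w=0$ and at $w=1$. We ask at which intermediate weights uniqueness can fail. For the 0-norm and almost every matrix with $m$ rows and at least $3m$ columns, we determine all possible sets of such weights. They are described by two inequalities on numerators and denominators, and the largest finite one has size of order $\min\{k^{2/3},(km)^{1/4}\}$, where $2\le k=|T|\le m-2$. For the 1-norm and a Gaussian matrix, we show that suitable data have at least $2^{m^\alpha}$ such weights, for every fixed $\alpha<1/6$. This follows from a theorem which finds a near copy of a prescribed polytope among the faces of the dual feasible region.

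## I. Introduction

Compressed Sensing (CS) reconstructs a sparse vector $x\in\mathbb R^n$ from $m<n$ measurements $y=Ax$. When an estimate $T$ of the support is available, the entries in $T$ may be left unpenalized [3] or given a weight $w\in[0,1]$ [4]. Recovery conditions for the weighted 1-norm have been refined in [5], [6], [7]. In [1], uniqueness conditions known for $w=0,1$ have been extended to all weights, for both the 0-norm and the 1-norm.

These results certify one signal at a given weight. Since the cost is affine in $w$, a vector that is the unique solution at both endpoints is the unique solution throughout. If the two endpoint solutions differ, however, uniqueness must fail somewhere between them. As far as we know, it has not been asked where, and how often, this can happen. The question matters to anyone who does not know the accuracy of $T$ and wants to inspect the solutions for all weights.

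The present work gives an exact answer for the 0-norm (Theorems 5 and 7). For the 1-norm, it shows that the number of such weights has no polynomial bound, even for Gaussian matrices and $|T|=1$ (Theorem 13).

Sections II and III collect the notation and earlier results. Sections IV and V treat the 0-norm and the 1-norm respectively, and Section VI concludes.

## II. Compressed sensing

We write $[n]=\{1,\dots,n\}$, $a_i$ for the columns of $A\in\mathbb R^{m\times n}$, and $A_S$ for the submatrix with columns in $S$. The Euclidean norm is $|\cdot|$, the smallest singular value is $s_{\min}$, and $\Pi_W$ is the orthogonal projection onto $W$. "Almost every" refers to Lebesgue measure.

The restricted isometry constant $\delta_s$ is the least $\delta$ such that $\big||Ax|^2-|x|^2\big|\le\delta|x|^2$ whenever $\|x\|_0\le s$. If $\delta_{2s}<1$, then $y=Ax$ has at most one $s$-sparse solution [2]. Beyond this range, several sparse solutions can coexist. They are limited by the following list-decoding theorem, stated in our notation for the code $\ker A$.

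**Theorem 1** (J. Brakensiek et al. [8, Theorem 1.12]). *For almost every $A$, any $M\ge2$ distinct vectors with $Ax^1=\dots=Ax^M$ satisfy*
$$\sum_{i=1}^M\big(m-\|x^i\|_0\big)\le m-1.$$

We call $m-\|x\|_0$ the *deficit* of $x$.

The abbreviation "whp" means with probability tending to one as $m\to\infty$. Besides the usual Gaussian tail bounds, we use two standard facts. A $2m\times m$ standard Gaussian matrix has $s_{\min}\ge0.4\sqrt m$ whp [19]. A fixed coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $s>0$ with probability at most $e^{-ds^2/2}$.

## III. Compressed sensing with partial support constraint

Fix $T\subseteq[n]$ with $|T|=k<m$, and consider
$$(P_{0,w})\qquad \min\ w\|x_T\|_0+\|x_{T^c}\|_0\quad\text{subject to } y=Ax,$$
$$(P_{1,w})\qquad \min\ w\|x_T\|_1+\|x_{T^c}\|_1\quad\text{subject to } y=Ax.$$
The *profile* of $x$ is $(t,u)=(\|x_T\|_0,\|x_{T^c}\|_0)$.

**Theorem 2** (K. Z. Najiya et al. [1]). *If $x$ has profile $(t,u)$ and $\delta_{k+2u+\lceil wt\rceil}<1$, then $P_{0,w}$ with $y=Ax$ has $x$ as its only minimizer.*

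We define the *exceptional sets*
$$\mathcal E_p(y)=\{w\in[0,1]:\ P_{p,w}\text{ has more than one minimizer}\},\qquad p=0,1.$$
Uniqueness at both endpoints means that $\mathcal E_p(y)\subset(0,1)$.

The optimal value $V_p(w)$ is a minimum of finitely many affine functions of $w$, and each of its breakpoints is exceptional. For $p=0$, the optimal profiles form a convex lattice chain. The classical argument of Jarník [9], used for parametric problems in [10], therefore bounds the number of breakpoints by $O(k^{2/3})$.

For $p=1$, we have a parametric linear program. Specially constructed linear programs and Lasso problems have exponentially many breakpoints [11], [12]. Randomly perturbed ones have polynomially many, provided the objective or the data are fixed before the matrix is drawn [13], [14], [15]. Here, as in uniform recovery guarantees, one matrix must serve all data.

For $A$ of rank $m$, duality gives $V_1(w)=\max\{y^\top\gamma:(\gamma,w)\in\mathcal P\}$, where $\mathcal P$ is the polytope
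$$\mathcal P=\{(\gamma,w):\ 0\le w\le1,\ \ |a_i^\top\gamma|\le w\ (i\in T),\ \ |a_i^\top\gamma|\le1\ (i\notin T)\}.$$
The usual general position argument gives the following.

**Lemma 3.** *For almost every $A$ and all $y$, the set $\mathcal E_1(y)$ is a finite subset of $(0,1)$.*

*Proof:* Let $\lambda_i=w$ on $T$ and $\lambda_i=1$ elsewhere. Every minimizer is supported on the constraints that are tight at a given dual optimum. Any $m$ columns are independent, so two minimizers force a tight set $S$ of size $m+1$. Then $\det[A_S^\top,\ (\sigma_i\lambda_i)_{i\in S}]=0$ for some signs $\sigma_i$. These finitely many determinants are affine in $w$. At $w=0$ and $w=1$ they are nonzero polynomials in $A$, because $S\not\subseteq T$. ∎

## IV. Exceptional weights of weighted 0-norm problem

Our characterization rests on the following converse to Theorem 1.

**Lemma 4.** *Let $k\le m-2$, $n\ge3m$ and $M\ge2$. Let $(t_i,u_i)$, $i\in[M]$, be pairs of nonnegative integers such that the numbers $d_i=m-t_i-u_i$ are positive and sum to $m-1$. Suppose $t_1=k$, $d_1=1$, and $t_i\le k-d_i$ for $i\ge2$. For almost every $A$, there is $y$ such that $y=Ax$ has exactly $M$ solutions of positive deficit, and these have the given profiles.*

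*Proof:* We first construct one special matrix. Partition $[m-1]$ into sets $Z_i$ of sizes $d_i$, with $Z_1=\{m-1\}$. Let the columns in $T$ be $e_1,\dots,e_k$. Among the columns outside $T$, include $e_1,\dots,e_{m-1}$ and
$$b_i=e_m-\sum_{l\in[m-1]\setminus Z_i}e_l,\qquad i\in[M].$$
Let $S_i$ index $b_i$ together with one copy of each $e_l$, $l\in[m-1]\setminus Z_i$, taking exactly $t_i$ of these copies from $T$. The hypotheses make this possible. The sets $S_i$ are distinct, and $|S_i|=m-d_i$.

For an arbitrary $A$, consider the linear system
$$Ax^i=Ax^1\quad(2\le i\le M),\qquad \operatorname{supp}x^i\subseteq S_i\quad(i\in[M]).$$
It has $(M-1)m$ equations and $(M-1)m+1$ unknowns.

For the special matrix, the columns in $S_i$ form a basis of the vectors vanishing on $Z_i$. These $M$ spaces intersect in $\mathbb Re_m$, so the solutions of the system are exactly the multiples of the all-ones vector. By Cramer's rule, every maximal minor of the system is nonzero.

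These minors are polynomials in $A$, so they are all nonzero for almost every $A$. Cramer's rule then gives vectors $x^i$ with supports exactly $S_i$ and a common image $y$. Their deficits sum to $m-1$, so Theorem 1 excludes any further solution of positive deficit. ∎

**Theorem 5.** *Let $2\le k\le m-2$ and $n\ge3m$. For almost every $A$, a nonempty set $\mathcal E\subset(0,1)$ equals $\mathcal E_0(y)$ for some $y$ if and only if it can be written as*
$$\mathcal E=\{w_1,\dots,w_L\}\cup\bigcup_{i\in J}[w_i,w_{i+1}],\qquad J\subseteq[L-1],\tag{1}$$
*where $w_1<\dots<w_L$ are fractions $w_i=p_i/q_i$ in lowest terms satisfying*
$$\sum_{i=1}^Lq_i\le k,\tag{2}$$
$$\sum_{i=0}^Ld_i+\sum_{i\in J}d_i\le m-1,\qquad\text{where } d_i=1+\sum_{l=1}^i(q_l-p_l).\tag{3}$$

*Proof: Necessity.* Let $w_1<\dots<w_L$ be the breakpoints of $V_0$, and let its successive pieces be $t_iw+u_i$, $0\le i\le L$. In the interior of piece $i$, the minimizers are exactly the solutions of profile $(t_i,u_i)$. They remain minimizers at the ends of the piece. Let $J$ consist of the pieces with more than one such solution. Since $0,1\notin\mathcal E$, neither the first nor the last piece belongs to $J$. This gives (1).

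Continuity at $w_i$ yields
$$(t_{i-1}-t_i,\ u_i-u_{i-1})=g_i(q_i,p_i)$$
for a positive integer $g_i$. Since $t_0\le k$ and $t_L\ge0$, we obtain (2). Moreover, the deficit increases by at least $q_i-p_i$ at $w_i$.

The minimizer $x^0$ at $w=0$ has positive deficit. Otherwise $u_0\ge m-k$, and we could complete $A_T$ to a basis with $m-k$ columns, avoiding one index of $\operatorname{supp}x^0\setminus T$. Expanding $y$ in this basis would give a second minimizer at $w=0$.

The minimizers on piece $i$ thus have deficit at least $d_i$. Apply Theorem 1 to one minimizer from every piece and a second one from each piece in $J$. This gives (3).

*Sufficiency.* Take the profiles
$$t_i=k-\sum_{l\le i}q_l,\qquad u_i=m-k-1+\sum_{l\le i}p_l,\qquad 0\le i\le L,$$
whose deficits are $d_i$. Take those with $i\in J$ twice, and add copies of $(0,m-1)$ until the deficits sum to $m-1$. We have $t_0=k$, $d_0=1$, and $t_i\le k-d_i$ for $i\ge1$. Lemma 4 therefore provides $y$ whose solutions of positive deficit have exactly these profiles.

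Any other solution costs at least $m-(1-w)k$, which exceeds $t_0w+u_0$. A solution of profile $(0,m-1)$ costs more than $t_Lw+u_L$, since $d_L\ge2$. Hence only the profiles $(t_i,u_i)$ can be optimal. Their cost lines have decreasing slopes, and consecutive lines cross at $w_1<\dots<w_L$. It follows that $\mathcal E_0(y)$ is the set (1). ∎

**Corollary 6.** *In the setting of Theorem 5, the largest size of a finite exceptional set in $(0,1)$ lies between two absolute positive multiples of*
$$\min\{k^{2/3},\,(km)^{1/4}\}.$$
*It is always less than $\sqrt{2m}$.*

*Proof:* Put $r_i=q_i-p_i$. For $J=\emptyset$, condition (3) reads
$$L+1+\sum_{i=1}^L(L+1-i)\,r_i\le m-1.\tag{4}$$
Since $r_i\ge1$, this gives $L<\sqrt{2m}$. By (2), at least $L/2$ of the fractions have $q_i\le2k/L$. Thus $L/2\le(2k/L)^2$, that is, $L\le2k^{2/3}$.

By (4), the first $\lceil L/2\rceil$ numbers $r_i$ sum to at most $2m/L$. At most $L/8$ of them exceed $16m/L^2$, and at most $L/8$ of the $p_i$ exceed $8k/L$. The pairs $(p_i,r_i)$ are distinct, so $L/4\le128km/L^3$, that is, $L^4\le512km$.

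For the lower bound, the set $\{1/2\}$ handles $k=2$. For $k\ge3$, put
$$Q=\Big\lfloor\min\big\{(k/3)^{1/3},\,((m-1)/k)^{1/2}\big\}\Big\rfloor,\qquad P=\big\lfloor(k/(3Q))^{1/2}\big\rfloor.$$
Then $P\ge Q\ge1$. Take all fractions $p/(p+r)$ with coprime $p\in[P]$ and $r\in[Q]$. Their number $L$ lies in $[PQ/3,PQ]$, because $\sum_{g\ge2}g^{-2}<2/3$. The left side of (2) is at most $2P^2Q\le k$. The left side of (4) is at most $3L^2Q\le kQ^2\le m-1$. Finally, $PQ$ is of order $\sqrt{kQ}$, which is the claimed order. ∎

Condition (3) disappears if special matrices are allowed.

**Theorem 7.** *Let $k<m$. A nonempty finite set of reduced fractions $p_i/q_i\in(0,1)$ equals $\mathcal E_0(y)$ for some $n$, $A$ and $y$ if and only if (2) holds.*

*Proof:* The derivation of (2) used no assumption on $A$. Conversely, order the fractions increasingly. Let $T=[k]$, $a_l=e_l$ for $l\in T$, and $y=e_1+\dots+e_k$. Put $t_i=k-\sum_{l\le i}q_l$. For each $i\in[L]$, add a group of $\sum_{l\le i}p_l$ columns, generic subject to having sum $e_{t_i+1}+\dots+e_k$. Let $x^i$ be the indicator vector of $[t_i]$ together with group $i$, and let $x^0$ be that of $T$. These are solutions, and consecutive cost lines cross at the given fractions.

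At $w=0$, the only minimizer is $x^0$. A solution with more than $k$ nonzeros always costs more than $x^0$. Let $x$ be a solution with at most $k$ nonzeros. In each group contained in its support, rewrite one column using the group sum. The remaining group columns in the support are jointly generic. Since $k+1\le m$, they are independent modulo the span of $y$, these sums, and the columns of $T$ in the support. Hence $x$ is constant on every group, and $x=\sum\theta_ix^i$ with $\sum\theta_i=1$.

Suppose the smallest and largest indices of nonzero $\theta$'s are $l<i$. Then $\operatorname{supp}x$ contains both $\operatorname{supp}x^i$ and the additional index $t_l$. So $x$ is not optimal for any $w>0$. Only the $x^i$ can be minimizers, which proves the claim. ∎

**Remark 1.** Condition (2) is Jarník's lattice constraint. By Corollary 6, generic matrices attain its order $k^{2/3}$ exactly when $k=O(m^{3/5})$. For $k$ proportional to $m$, the order drops from $m^{2/3}$ to $m^{1/2}$.

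**Remark 2.** The two endpoints behave differently. For $k=20$ and generic $A$, the set $\{\frac12,\frac23,\frac34,\frac45,\frac56\}$ occurs already for $m=22$. Its mirror image $\{\frac16,\frac15,\frac14,\frac13,\frac12\}$ requires $m\ge62$.

## V. Exceptional weights of weighted 1-norm problem

Fix $0<\alpha<1/6$, $b\ge2$, an open interval $I\subset(0,1)$ and $w_0\in I$. Throughout this section,
$$3m\le n\le m^b,\qquad 1\in T,\qquad k\le m/2,$$
the set $T$ is deterministic, and $A$ has independent standard Gaussian entries. Put
$$j=\lceil m^\alpha\rceil,\quad D=\lceil j^3\log m\rceil,\quad \eta=4^{-j},\quad\epsilon=8^{-j},\quad r=1/\log m.$$
The notation $O^*(x)$ means a quantity of norm at most $m^Cx$ for a constant $C$. In particular, $O^*(\epsilon)=o(\eta)$. Prescribe any polytope
$$\mathcal G=\{z\in\mathbb R^j:\ c_i^\top z\le1,\ i\in[q]\}\subseteq[-1,1]^j,\qquad q\le3j,\quad|c_i|\le3,\tag{5}$$
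and set $N=q+2(D-j)=m^{3\alpha+o(1)}$.

We shall find a face of $\mathcal P$ close to $\mathcal G$, cut out with the help of $N$ reserved columns. Lemma 9 supplies the normals of its facets, and Lemma 10 positions these facets. Lemma 11 supplies many places at which to try the construction. The idea that exponentially many column subsets produce rare configurations appears in [16], where it yields ill-conditioned submatrices.

**Lemma 8.** *Let $X,X'$ be jointly Gaussian standard vectors in $\mathbb R^d$ whose cross-covariance has operator norm $\kappa\le1/2$. For measurable sets $K,K'\subseteq\{|x|\le M\}$,*
$$\Pr(X\in K,\ X'\in K')\le e^{d\kappa^2+M^2\kappa}\,\Pr(X\in K)\Pr(X'\in K').$$

*Proof:* The joint covariance $\Sigma$ satisfies $(\det\Sigma)^{-1/2}\le(1-\kappa^2)^{-d/2}\le e^{d\kappa^2}$ and $\Sigma^{-1}\succeq(1-\kappa)\mathrm{Id}$. Compare the densities. ∎

**Lemma 9.** *Let $\omega\in\mathbb R^D$ be a unit vector. Let $G$ have independent columns $g_1,\dots,g_N\sim\mathcal N(g_0,\mathrm{Id}_D)$, where $|g_0|\le m$. Whp, uniformly in $\omega$ and $g_0$, there are $S\subseteq[N]\setminus[q]$ of size $D-j$ and a linear isometry $U$ from $\mathbb R^j$ onto $L_S=\ker G_S^\top$ such that*

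1. *$s_{\min}(G_S)\ge m^{-2}$ and $U^\top\omega=\rho e_1$ with $\rho\ge m^{-4}$;*
2. *$|U^\top g_i-c_i|\le\epsilon$ for all $i\in[q]$.*

*Proof:* Divide $[N]\setminus[q]$ into $D-j$ pairs, and let $S$ contain one uniformly chosen index from each pair. Let $\bar g_S$ be the average of the columns in $S$. Call $S$ *regular* if
$$s_{\min}(\Pi_{\omega^\perp}G_S)\ge m^{-2},\qquad|\bar g_S-g_0|\le2,\qquad |g_i|\le2m\quad(i\in S).$$
A column of $\Pi_{\omega^\perp}G_S$ is within $1/m$ of the span of the others with probability at most $1/m$. If no column is, then $s_{\min}\ge1/(m\sqrt D)$. Together with Gaussian tail bounds, this shows that $S$ is regular whp.

For regular $S$, there is $d\perp\omega$ with $G_S^\top(\omega+d)=0$ and $|d|\le2m^3\sqrt D$. Hence $|\Pi_{L_S}\omega|\ge1/|\omega+d|\ge m^{-4}$. We can therefore choose $U=U_S$, depending only on $G_S$, that satisfies item 1. Also $|U^\top g_0|\le2$, because $\bar g_S\perp L_S$.

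Condition on the columns outside $[q]$. Then $X_S=(U_S^\top(g_i-g_0))_{i\le q}$ is standard Gaussian in $\mathbb R^{jq}$. Item 2 asks that $X_S$ lie in a product of $q$ balls of radius $\epsilon$, contained in $\{|x|\le6\sqrt q\}$. Its probability $\pi_S$ is at least $e^{-O(j^3)}$. Put
$$Z=\mathbb E_S\big[\mathbf 1\{S\text{ is regular and item 2 holds}\}/\pi_S\big].$$
Taking the expectation over all columns gives $\mathbb EZ=1-o(1)$.

Let $S,S'$ be independent choices. The cross-covariance of $X_S$ and $X_{S'}$ has norm $\kappa=\|\Pi_{L_S}\Pi_{L_{S'}}\|$. Except with probability $e^{-\Omega(D)}$, we have $|S\setminus S'|\ge D/4$. Fix such a pair, and now condition only on $G_{S'}$. The space $H=\ker G_{S\cap S'}^\top$ contains $L_{S'}$ and has dimension $h=j+|S\setminus S'|$. Moreover, $L_S$ lies in
$$W=\{\zeta\in H:\ (g_i-g_l)^\top\zeta=0\text{ for all }i,l\in S\setminus S'\}.$$
The differences have a jointly rotation invariant law. So $W$ is a uniformly random subspace of $H$ of dimension $j+1$.

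For a unit vector $e\in H$, the product of $|\Pi_We|^2$ and an independent $\chi_h^2$ variable has law $\chi_{j+1}^2$. Jensen's inequality gives $\mathbb E\exp(h|\Pi_We|^2/4)\le2^{(j+1)/2}$. Using a $1/2$-net of at most $5^j$ points on the unit sphere of $L_{S'}$, we get
$$\Pr(\kappa\ge s)\le10^je^{-Ds^2/64}.$$
Thus $Y=j\kappa$ satisfies $\Pr(Y\ge s)\le10^j\exp(-js^2(\log m)/64)$. It follows that $\mathbb Ee^{C(Y+Y^2)}=1+o(1)$ for every fixed $C$.

In $\mathbb EZ^2$, apply Lemma 8 to the regular pairs with $|S\setminus S'|\ge D/4$ and $\kappa\le1/2$. Bound the term of any other regular pair by $1/\pi_S$. This gives
$$\mathbb EZ^2\le1+o(1)+e^{O(j^3)-\Omega(D)}=1+o(1).$$
Hence $Z>0$ whp. ∎

Call a finitely supported probability measure on $\{v\in\mathbb R^m:|v|\le4\}$ *$\Lambda$-spread* if every closed ball of radius $r$ has mass at most $e^{-\Lambda}$.

**Lemma 10.** *Let $\mu$ be $\Lambda$-spread, with $\Lambda\ge m/\log^3m$. There are a set $\mathcal V\subseteq\operatorname{supp}\mu$ and vectors $h_v$, $v\in\mathcal V$, with $h_v^\top v=|h_v|^2\ge r^2/4$, for which the following holds.*

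*Let $F$ be an $m\times N$ standard Gaussian matrix, and fix targets $\tau_v\in[-2,2]^N$. Let $\mathcal C_v$ be events determined by $\Pi_{h_v^\perp}F$, of probability $1-o(1)$ uniformly in $v$. Then whp*
$$\mu\{v\in\mathcal V:\ \|F^\top v-\tau_v\|_\infty\le\epsilon^2\text{ and }\mathcal C_v\text{ holds}\}\ge e^{-\Lambda/2}.$$

*Proof:* Put $\lambda=\Lambda/64$. Choose a closed ball $B$, with centre $z$ and radius $R\ge0$, that maximizes $\mu(B)e^{-\lambda R^2}$. Comparison with the ball of radius 4 gives $\mu(B)\ge e^{-\Lambda/4}$. For a unit vector $e$ and $0<s\le R$, the cap $\{v\in B:e^\top(v-z)\ge s\}$ lies in a ball of radius $\sqrt{R^2-s^2}$. By maximality,
$$\mu\big(e^\top(v-z)\ge s\mid B\big)\le e^{-\lambda s^2}\qquad(s>0).\tag{6}$$

Choose a unit vector $e_0$ with $z\in\mathbb Re_0$, and put $h_v=\Pi_{e_0^\perp}v$. Let $\mathcal V$ consist of the support points in $B$ with $|h_v|\ge r/2$. If $|h_v|<r/2$, then either $|v-z|\le r$ or $|e_0^\top(v-z)|\ge r/2$. The spread condition and (6) therefore give $\mu(\mathcal V)\ge\mu(B)/2$.

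Let $\nu=\mu(\cdot\mid\mathcal V)$. For independent $v,v'\sim\nu$, let $\kappa$ be the absolute cosine of the angle between $h_v$ and $h_{v'}$. Applying (6) in the directions $\pm h_{v'}$ yields
$$\Pr(\kappa\ge s)\le4e^{-\theta s^2},\qquad\theta=\lambda r^2/4\ge m^{1-o(1)}.\tag{7}$$

Condition on $\xi=F^\top e_0$, which satisfies $\|\xi\|_\infty\le\log m$ whp. Say that $v$ *hits* if $\|F^\top v-\tau_v\|_\infty\le\epsilon^2$. This asks the standard Gaussian vector $F^\top h_v/|h_v|$ to lie in a cube of side at least $\epsilon^2/2$, whose points have coordinates $O(\log^2m)$. Its conditional probability $\pi_v$ is at least $e^{-O(Nj)}$.

The variable $Z=\int\mathbf 1\{v\text{ hits}\}\pi_v^{-1}\,d\nu$ has conditional mean one. By Lemma 8 and (7),
$$\mathbb E(Z^2\mid\xi)\le\mathbb Ee^{O(\kappa N\log^4m)}+4e^{O(Nj)-\theta/4}=1+o(1).$$
Here we used $N^2\log^8m=o(\theta)$, which holds because $\alpha<1/6$. Thus $Z\to1$ in probability.

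Given $\Pi_{h_v^\perp}F$, which determines $\xi$ and $\mathcal C_v$, the probability that $v$ hits is still $\pi_v$. The points for which $\mathcal C_v$ fails therefore contribute $o(1)$ to $Z$ in expectation. Whp the remaining points contribute at least $1/2$, so their $\mu$-mass is at least $\frac14e^{-\Lambda/4-O(Nj)}\ge e^{-\Lambda/2}$. ∎

Reserve $N$ indices outside $T$. Let $\mathcal P_0$ be $\mathcal P$ with their constraints removed.

**Lemma 11.** *Whp, there is a $(2m/\log^3m)$-spread measure $\mu$, determined by the unreserved columns, such that every $v\in\operatorname{supp}\mu$ has $a_1^\top v=w_0$ and comes with a $D$-dimensional subspace $E_v$ having these properties:*

1. *The affine space $\{(v+d,\ w_0+a_1^\top d):d\in E_v\}$ is defined by making some inequalities of $\mathcal P_0$ tight. Its points with $|d|\le m^{-b-2}$ lie in $\mathcal P_0$ and have $w\in I$.*
2. *The vector $a_1$ is not orthogonal to $E_v$.*
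3. *Some $\phi\perp E_v$ satisfies $\phi^\top v=1$ and $|\phi|\le2\sqrt m$.*

*Proof:* Whp, all columns have norms in $[\sqrt m/2,2\sqrt m]$. Condition on such an $a_1$, put $\gamma_0=w_0a_1/|a_1|^2$, and fix $H\subseteq a_1^\perp$ of dimension $m-D$. Let $g$ be an independent standard Gaussian vector in $H$. Let $v$ maximize $g^\top\gamma$ over
$$K=\{\gamma\in\gamma_0+H:\ (\gamma,w_0)\in\mathcal P_0\}.$$
The following three statements hold whp.

(a) *$K$ lies in the ball of radius 4.* Apply the singular value bound to $2m$ unreserved columns outside $T$.

(b) *$K$ contains $\gamma_0+2rg/|g|$, so $g^\top v\ge2r|g|$.* This point has norm $O(r)$, so it violates a given constraint with probability $e^{-\Omega(\log^2m)}$. There are at most $m^b$ constraints.

(c) *Apart from index 1, exactly $m-D$ constraints are tight at $v$. They are independent on $H$, and all others have slack at least $m^{-b-1}$.* Almost surely, the maximizer is unique and is a nondegenerate vertex. If constraint $i$ is slack, then $v$ equals the maximizer $v^{(i)}$ obtained without it. The vector $v^{(i)}$ is independent of $a_i$ and has norm at least $|\gamma_0|\ge w_0/(2\sqrt m)$. So the probability of a slack in $(0,m^{-b-1})$ is $O(m^{-b-1/2})$. Now sum over $i$.

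By Markov's inequality, whp the columns are such that (a)–(c) hold with probability at least $1/2$ over $g$. Let $\mu$ be the law of $v$ conditioned on (a)–(c). It is supported on the vertices of $K$. If $|v-z|\le r$, then $|z|\le5$, and (b) gives $g^\top z\ge r|g|$. Every ball of radius $r$ thus has mass at most $2e^{-(m-D)r^2/50}$, which gives the required spread.

Let $\Gamma$ be the tight set in (c), with signs $\sigma_i$, and put
$$E_v=\{d:\ \sigma_ia_i^\top d=a_1^\top d\ \ (i\in\Gamma\cap T),\quad a_i^\top d=0\ \ (i\in\Gamma\setminus T)\}.$$
The dimension and item 1 follow from (c). Item 2 holds because $a_1$ and the columns in $\Gamma$ are independent. Since $|\Gamma|>k$, there is $i\in\Gamma\setminus T$, and $\phi=\sigma_ia_i$ gives item 3. ∎

**Theorem 12.** *Let $\mathcal G$ be as in (5). Whp, $\mathcal P$ has a $j$-dimensional face $\mathcal F$ on which $a_1^\top\gamma=w\in I$, with the following property. In suitable affine coordinates $z$ on its affine hull, and for some $\chi>0$,*
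$$(1-\eta)\mathcal G\subseteq\mathcal F\subseteq(1+\eta)\mathcal G,\qquad\Big|\frac{w-w_0}{\chi}-z_1\Big|\le\eta\ \text{ on }\mathcal F.\tag{8}$$

*Proof:* Condition on the unreserved columns, and take $\mu$ from Lemma 11. Write the matrix of reserved columns as
$$F=(f_1,\dots,f_N)=\sqrt{1-\epsilon^2}\,F'+\epsilon F'',$$
where $F',F''$ are independent standard Gaussian matrices. Whp, their columns have norm at most $2\sqrt m$.

*Step 1: the normals.* Take $\mathcal V$ and $h=h_v$ from Lemma 10. Put $\Theta=\mathrm{Id}-vh^\top/|h|^2$, whose range lies in $h^\perp$. For $d\in E_v$, item 3 of Lemma 11 gives $d=\Theta d-(\phi^\top\Theta d)v$. Hence $|d|\le9\sqrt m\,|\Theta d|$. We may therefore choose a linear bijection $Q:\mathbb R^D\to E_v$ such that $\Theta Q$ is an isometry and $\|Q\|\le9\sqrt m$. Define
$$g_i=(\Theta Q)^\top f_i'+\frac{Q^\top h}{|h|^2}=Q^\top f_i'-(v^\top f_i'-1)\frac{Q^\top h}{|h|^2}.\tag{9}$$
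These are independent Gaussian vectors with identity covariance and a common mean of norm at most $m$. They depend only on $\Pi_{h^\perp}F'$.

Let $\mathcal C_v$ be the conclusion of Lemma 9 for these vectors and $\omega=Q^\top a_1/|Q^\top a_1|$. Apply Lemma 10 to $F'$ with all targets equal to $\mathbf 1$. Whp, the points $v$ that satisfy both $\mathcal C_v$ and $\|F'^\top v-\mathbf 1\|_\infty\le\epsilon^2$ have mass at least $e^{-m/\log^3m}$. Conditioning $\mu$ on them gives an $(m/\log^3m)$-spread measure $\mu'$.

*Step 2: the offsets.* Condition on $F'$. For each $v\in\operatorname{supp}\mu'$, fix $S,U,\rho$ as in Lemma 9, and put
$$\beta_i=\epsilon^2\ \ (i\in[q]),\qquad\beta_i=0\ \ (i\in S),\qquad\beta_i=\epsilon\ \ \text{otherwise}.$$
Apply Lemma 10 to $\mu'$ and $F''$, with sure events and the targets
$$\tau_v=\big(\mathbf 1-\beta-\sqrt{1-\epsilon^2}\,F'^\top v\big)/\epsilon\in[-2,2]^N.$$
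Whp, some $v\in\operatorname{supp}\mu'$ satisfies $|f_i^\top v-1+\beta_i|\le\epsilon^3$ for all $i$. Fix this $v$.

*Step 3: the face.* Parametrize the affine space of Lemma 11 by $\gamma=v+\epsilon^2Q\zeta$ and $w=a_1^\top\gamma$. By (9), $Q^\top f_i=g_i+O^*(\epsilon)$. Hence
$$\frac{f_i^\top\gamma-1}{\epsilon^2}=g_i^\top\zeta-\frac{\beta_i}{\epsilon^2}+O^*(\epsilon)(1+|\zeta|),\tag{10}$$
where the error is an affine function of $\zeta$.

Impose $f_i^\top\gamma=1$ for $i\in S$, and write $\zeta=Uz+\zeta'$ with $\zeta'\perp L_S$. Since $s_{\min}(G_S)\ge m^{-2}$, these equations determine $\zeta'$ as an affine function of $z$, with $|\zeta'|=O^*(\epsilon)(1+|z|)$. We obtain a $j$-dimensional affine space with coordinates $z$, defined by making inequalities of $\mathcal P$ tight. Its intersection $\mathcal F$ with $\mathcal P$ is a face.

By (10), the constraints $f_i^\top\gamma\le1$ for $i\in[q]$ read
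$$c_i^\top z\le1+O^*(\epsilon)(1+|z|).$$
By (5), $\max_ic_i^\top z\ge\|z\|_\infty$. So these constraints force $z\in(1+\eta)\mathcal G$, and they hold on $(1-\eta)\mathcal G$.

On $(1+\eta)\mathcal G$ we have $|\gamma-v|=O^*(\epsilon^2)$. There, Lemma 11 gives $w\in I$ and all the unreserved constraints. The remaining reserved inequalities have slack at least $\epsilon-O^*(\epsilon^2)>0$. This proves the inclusions in (8). Finally, with $\chi=\epsilon^2\rho|Q^\top a_1|$,
$$(w-w_0)/\chi=\omega^\top\zeta/\rho=z_1+O^*(\epsilon).\qquad∎$$

We apply this to a folding polytope of the kind introduced in [17], based on the sawtooth approximation of a parabola [18]. The method of counting edges through approximation of a smooth curve is the one used for perturbed polytopes in [15].

**Theorem 13.** *Whp, there are vectors $y$, arbitrarily close to $a_1=Ae_1$, for which $\mathcal E_1(y)$ is a finite subset of $(0,1)$ with at least $2^{m^\alpha}$ points in $I$. The minimizer changes at each of these points.*

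*Proof:* Take
$$\mathcal G=\{z:\ -1\le z_{i+1}\le1-2|z_i|,\ \ 1\le i<j\},\qquad\ell(z)=\sum_{i=2}^j4^{1-i}(1-2z_i).$$
This polytope has the form (5). On it, $z_i^2\le(1-2z_{i+1}+z_{i+1}^2)/4$. Iteration gives
$$z_1^2\le\ell(z)+4^{1-j}z_j^2.$$
Equality holds on the continuous curve in $\mathcal G$ defined by $z_1\in[-1,1]$ and $z_{i+1}=1-2|z_i|$.

Let $\mathcal F$ be the face from Theorem 12, and put $s=(w-w_0)/\chi$. By (8), $\ell\ge s^2-O(\eta)$ on $\mathcal F$. The curve scaled by $1-\eta$ lies in $\mathcal F$. Along it, $\ell\le s^2+O(\eta)$, and $s$ takes every value in $[-\frac12,\frac12]$.

Let $\varphi(s)$ be the minimum of $\ell$ over the points of $\mathcal F$ with the given $s$. This convex piecewise affine function equals $s^2+O(\eta)$ on $[-\frac12,\frac12]$. Taking second differences shows that each affine piece there has length $O(\sqrt\eta)$. So $\varphi$ has $\Omega(2^j)$ breakpoints.

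Extend $\ell$ to an affine function on $\mathbb R^{m+1}$. Let $\psi$ be an affine function that is nonnegative on $\mathcal P$ and vanishes there exactly on $\mathcal F$. For $C,C'\ge0$, put
$$\Phi=\ell+C\psi+C'(w-a_1^\top\gamma).$$
At each breakpoint of $\varphi$, one point of $\mathcal F$ minimizes $\ell-\sigma w$ over $\mathcal F$ for two different slopes $\sigma$. Since $\mathcal P$ has finitely many vertices, the same point minimizes both functions $\Phi-\sigma w$ over $\mathcal P$ once $C$ is large, for every $C'\ge0$. Fix one $C$ that works for all breakpoints. Each of them then gives a breakpoint of $w\mapsto\min\{\Phi(\gamma,w):(\gamma,w)\in\mathcal P\}$.

Up to an affine function of $w$, we have $\Phi=-(y_0+C'a_1)^\top\gamma$ for a fixed vector $y_0$. By duality and rescaling, $V_1$ has $\Omega(2^j)$ breakpoints in $I$ for $y=a_1+y_0/C'$ and every $C'>0$. Running the argument with a slightly larger $\alpha$ absorbs the constant. Finiteness and uniqueness at the endpoints follow from Lemma 3. ∎

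**Remark 3.** For $y=a_1$ itself, whp $e_1$ is the unique minimizer at every weight. For $w>0$, the vector $\gamma=wa_1/|a_1|^2$ is a strict dual certificate, and for $w=0$ it suffices that $A_T$ is injective. Thus an arbitrarily small change in the data can create superpolynomially many exceptional weights.

**Remark 4.** For $T=\{1\}$, the breakpoints come from vertices of the projection of $\{\gamma:\|A^\top\gamma\|_\infty\le1\}$ onto $\operatorname{span}(a_1,y)$. So this random polytope whp has a planar shadow with at least $2^{m^\alpha}$ vertices. The polynomial shadow bounds of [13], [15] concern planes fixed in advance.

## VI. Conclusion

This work has studied where uniqueness can fail when it holds at $w=0$ and $w=1$. For the 0-norm and generic matrices, conditions (1)–(3) describe every possibility, and the order of the largest finite exceptional set changes at $k\approx m^{3/5}$. For the 1-norm and Gaussian matrices, the exceptional set is finite but can be superpolynomially large. The latter result is only a lower bound, and we do not claim that the exponent $1/6$ is optimal.
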